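# The Price of Approximate Answers in $L^*$-Based Learning of Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active automata learning infers a model of a black-box system from queries. For deterministic Markov decision processes (MDPs), Tappler et al. gave one $L^*$-based algorithm that uses exact output distributions and another that compares estimates through a non-transitive compatibility relation. We ask what the loss of transitivity costs.

Suppose that every answer is correct up to $\tau$ and that the learned model must be correct up to $\varepsilon$. If the distributions come from a given finite set, polynomial learning is possible exactly when each class of the transitive closure of compatibility fits into a ball of radius $\varepsilon$. Otherwise, $n$-state systems require $2^{\Omega(\sqrt n)}$ queries or hypothesis states. This bound is unconditional and already holds for three biased coins. For arbitrary distributions, $16\tau\le\varepsilon\le1/8$ and tests of length $h\le n^{1/3}$, the optimal cost is $2^{\Theta(\sqrt{(\tau/\varepsilon)h\log n})}$ up to polynomial factors.

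## 1 Introduction

Active automata learning builds a model by querying a system under learning (SUL). Angluin's $L^*$ algorithm [2] does so in polynomial time. It groups traces with equal observations and creates one state per group, which works because equality is transitive.

Tappler, Aichernig, Bacci, Eichlseder and Larsen [1] carried $L^*$ over to deterministic MDPs. Their exact learner queries output distributions. Their sampling-based learner has only estimates, so it replaces equality by *compatibility*. They point out that compatibility is not transitive and group traces heuristically around representatives. Their analysis concerns the limit, where the estimation error disappears.

Here, we ask what happens when the error stays. *If every answer is correct up to $\tau$, how accurate a model can be learned efficiently?* One might expect a careful treatment of compatibility to achieve error $O(\tau)$. We show that none does.

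For example, let every state toss a coin of bias $0.4$, $0.5$ or $0.6$. If $\tau<0.05$, the SUL can be learned exactly in polynomial time. If $\tau=0.05$, no polynomial learner guarantees a smaller error than the model that always predicts $0.5$.

Our contributions are as follows.

- **An exact threshold.** For every finite set of distributions, the best accuracy attainable at polynomial cost is obtained by closing compatibility transitively (Theorems 2 and 3). Under a standard cryptographic assumption, other hypothesis representations do not help polynomial-time learners (Theorem 4).
- **A tight trade-off.** For tests of length $h$, we determine the cost of reaching accuracy $\varepsilon$ up to constants in the exponent (Theorem 5). In particular, polynomial learners must amplify the error by a factor of order $h/\log n$. A learner based on representatives attains this factor (Theorem 1).
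- **Nearly small systems.** Exact answers do not remove the obstacle if the SUL is merely $\tau$-close to a small MDP (Corollary 2).

Section 2 introduces the model, and Sect. 3 gives two efficient learners. Section 4 proves the threshold and Sect. 5 the trade-off. We review related work in Sect. 6 and conclude in Sect. 7.

## 2 Preliminaries

**Notation & Auxiliary Definitions.** Fix finite sets $I\supseteq\{0,1\}$ of inputs and $O$ of outputs with $|O|\ge2$, and let $A=|I||O|$. Implied constants depend only on $I$ and $O$. Logarithms are binary.

A *value* is a distribution over $O$ or the symbol $\bot$. For distributions with the same support, let
$$d(\mu,\nu)=\max_o|\mu(o)-\nu(o)|.$$
Let $d(\bot,\bot)=0$, and let $d=\infty$ in all other cases. The triangle inequality holds. Two values are *compatible* if their distance is at most $2\tau$. This mirrors the check in [1], which requires equal supports and close frequencies for each output.

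**Markov Decision Processes.** By an *MDP* we mean a deterministic labelled MDP as in [1]. It has finitely many states, each labelled by an output, and an initial state with a known label $o_0$. Every state and input determine a distribution over $O$. Each output $o$ in its support leads to a unique successor labelled $o$.

A *segment* is a sequence in $(IO)^*$, and $\Lambda$ is the empty segment. A *continuation* is a segment followed by an input. Putting $o_0$ in front of a segment gives a *trace*, and putting it in front of a continuation gives a *test sequence*. The length $|\cdot|$ counts inputs.

A trace is *observable* if the MDP can produce it, in which case it reaches a unique state. The *semantics* $M$ maps a test sequence $ui$ to the distribution for input $i$ in the state reached by $u$, or to $\bot$ if $u$ is not observable. We use the same letter for an MDP and its semantics.

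**Queries.** Let $M$ be the SUL and $h\in\mathbb N\cup\{\infty\}$.

**Definition 1 (Approximate Teacher).** A $(\tau,\varepsilon,h)$-teacher answers two kinds of queries.

- $\mathbf{odq}(s)$, for a test sequence $s$ of any length, returns a value within $\tau$ of $M(s)$.
- $\mathbf{eq}(H)$, for an MDP $H$, returns *yes* if $d(H(s),M(s))\le\varepsilon$ whenever $|s|\le h$. Otherwise it returns a *counterexample*: an $s$ with $|s|\le h$, $M(s)\neq\bot$ and $d(H(s),M(s))>\varepsilon$.

A shortest violating sequence has $M(s)\ne\bot$, so the second query can always be answered. The exact teacher of [1] is the case $(0,0,\infty)$. Unless stated otherwise, $h=\infty$.

**Definition 2 (Cost).** A learner has *cost* at most $N$ on a class of SULs if the following holds for every SUL in the class and every teacher. With probability at least $2/3$, the learner obtains *yes* within $N$ queries, using hypotheses with at most $N$ states.

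The learner knows $\tau,\varepsilon,h$ and a bound $n\ge2$ on the number of SUL states. Cost ignores computation. *Polynomial time* means polynomial in $n$ and the length of the longest counterexample so far, with unit-cost arithmetic on probabilities. All our learners are deterministic.

## 3 Learning MDPs from Approximate Answers

There are two natural ways to handle a non-transitive relation: compare with representatives, or take the transitive closure. We analyse both. Answers are cached, and $a(s)$ denotes the answer to $\mathbf{odq}(s)$.

### 3.1 Representatives

The learner $\mathrm{Rep}(\ell,\tau)$ uses representatives as in [1], but moves to one only after every $\ell$ steps. It processes counterexamples in the manner of Rivest and Schapire [16].

**Observation Table.** The learner keeps a set $R$ of observable traces, initially $\{o_0\}$, and a set $E$ of continuations, initially $I$. Traces $u,v$ are *compatible* if they end in the same output and $a(ue),a(ve)$ are compatible for all $e\in E$.

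To *close* the table, it considers every observable $ry$ with $r\in R$ and $y$ a segment of length $\ell$. It assigns to $ry$ a compatible $\mathit{rep}(ry)\in R$, first adding $ry$ to $R$ if there is none.

**Hypothesis Construction.** The states of $H$ are the pairs $(r,y)$ with $r\in R$, $|y|<\ell$ and $ry$ observable. The label of $(r,y)$ is the last output of $ry$, and $(o_0,\Lambda)$ is initial. On input $i$, the state $(r,y)$ uses the distribution $a(ryi)$. On output $o$, it moves to $(r,yio)$ if $|yio|<\ell$, and to $(\mathit{rep}(ryio),\Lambda)$ otherwise.

**Learning Algorithm.** The learner closes the table and queries $\mathbf{eq}(H)$. It splits a counterexample as
$$s=o_0\,y_1\cdots y_k\,z,\qquad |y_j|=\ell,\quad 1\le|z|\le\ell,\quad k=\lceil |s|/\ell\rceil-1. \tag{1}$$
Let $e_j=y_{j+1}\cdots y_kz$ and $r_0=o_0$. For $j=1,2,\dots$ it sets $r_j=\mathit{rep}(r_{j-1}y_j)$, until $a(r_{j-1}y_je_j)$ and $a(r_je_j)$ are incompatible. It adds this $e_j$ to $E$ and starts a new round.

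**Correctness & Termination.**

**Theorem 1 (Representatives).** *Suppose that all answers are within $\tau$ and that every counterexample satisfies*
$$d(H(s),M(s))>(2\lceil|s|/\ell\rceil-1)\tau .$$
*Then $\mathrm{Rep}(\ell,\tau)$ receives at most $n^2A^\ell$ counterexamples. Its running time is polynomial in $n$, $A^\ell$ and the counterexample length. Its hypotheses have at most $nA^\ell$ states, and at most $n$ states if $\ell=1$.*

*Proof.* Traces reaching the same SUL state are compatible. The elements of $R$ are pairwise incompatible, so $|R|\le n$. This gives the size bounds.

For a counterexample $s$, let $b_j=a(r_je_j)$. Then $b_0=a(s)\ne\bot$ and $b_{j-1}=a(r_{j-1}y_je_j)$. As long as consecutive values are compatible, they differ from $\bot$. Hence $r_{j-1}y_j$ is observable and $r_j$ is defined. If all $k$ consecutive pairs were compatible, we would have $H(s)=b_k$ and
$$d(H(s),M(s))\le 2k\tau+\tau,$$
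contrary to the assumption.

Thus the learner finds an index $j$. Adding $e_j$ makes the previously compatible pair $(r_{j-1}y_j,r_j)$ incompatible for good. There are at most $n^2A^\ell$ such pairs, and each round takes polynomial time. ∎

Taking $\ell$ proportional to $\log n$ achieves $\varepsilon=(1+\gamma h/\log n)\tau$ in polynomial time, for every fixed $\gamma>0$. Moreover, $\mathrm{Rep}(1,0)$ is a polynomial-time exact learner, which we use next.

### 3.2 Transitive Closure

**Definition 3 (Cluster, Centre).** The *clusters* of a finite set $P$ of distributions are the classes of the transitive closure of compatibility on $P$. A *centre* of a set of distributions is a distribution within $\varepsilon$ of all its members.

**Theorem 2 (Transitive Closure).** *In each of the following cases, the SUL can be learned in polynomial time with hypotheses of at most $n$ states.*

1. *Its distributions lie in a known finite set $P$, and every cluster of $P$ has a centre.*
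2. *It uses at most $D$ distinct, unknown distributions, and $\varepsilon\ge(4D-3)\tau$.*

*Proof.* Suppose that we replace each distribution $\mu$ of $M$ by some $\bar\mu$ with $d(\mu,\bar\mu)\le\varepsilon$. Supports are preserved, so this defines an MDP $\bar M$ on the same graph. Every counterexample satisfies $H(s)\ne\bar M(s)\neq\bot$. By Theorem 1, it suffices to supply $\mathrm{Rep}(1,0)$ with exact answers for $\bar M$.

*Case 1.* Let $\bar\mu$ be a fixed centre of the cluster of $\mu$. All members of $P$ within $\tau$ of an answer are pairwise compatible. Hence the answer determines the cluster, and with it $\bar\mu$.

*Case 2.* Form the clusters of the distributions received as answers so far, and call the oldest answer in each cluster its *leader*. Pass leaders to $\mathrm{Rep}(1,0)$ in place of answers. Query every counterexample before passing it on. Whenever a new answer joins two existing clusters, restart $\mathrm{Rep}(1,0)$.

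Answers for the same true distribution are compatible. Thus at most $D$ clusters are ever created, and there are fewer than $D$ restarts. Between restarts, every true distribution $\mu$ that has been queried has a fixed leader $\bar\mu$. Set $\bar\mu=\mu$ for the others.

A chain of compatible answers yields a chain of true distributions with steps of at most $4\tau$. Removing repetitions leaves at most $D-1$ steps. Therefore $d(\mu,\bar\mu)\le4(D-1)\tau+\tau\le\varepsilon$. ∎

## 4 Limits of Learning from Approximate Answers

The transitive closure looks wasteful, since it identifies distributions that a single query can tell apart. We now show that it is optimal.

**Theorem 3 (Threshold).** *If some cluster of $P$ has no centre, then every learner for MDPs with at most $n$ states and distributions in $P$ has cost at least $2^{t-1}$, where*
$$t=\left\lfloor \frac{\sqrt{n/|O|}}{14|P|}\right\rfloor .$$

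**Proof Structure.** We construct a random SUL that counts input blocks with equal halves and moves through the cluster as the count grows. It tests equality by hashing. On any fixed sequence, the hash errors almost always stay within the teacher's tolerance, so the teacher can answer according to the error-free count. These answers reveal nothing about the hash functions, and no small hypothesis can follow the error-free count.

### 4.1 The Lower Bound

Let $\mu_0,\dots,\mu_K$ be a *chain*, that is, a sequence of distributions in which neighbours are compatible. Its members have a common support, in which we fix an output $o^*$. For integers $f,b\ge1$, let
$$t=fb,\qquad B=Kf,\qquad p=6K2^b .$$

**Proposition 1.** *If the chain has no centre and $h>2Bt$, then every learner has cost at least $2^{t-1}$ on MDPs with at most $|O|(4Btp+1)$ states and distributions from the chain.*

**The Systems.** Choose $\theta_0,\dots,\theta_{2B-1}\in\mathbb Z_p^t$ independently and uniformly. The MDP $M_\theta$ reads all inputs other than $1$ as $0$. It splits its inputs into *blocks* $xx'$ with $x,x'\in\{0,1\}^t$, and calls a block *valid* if $x=x'$.

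The MDP keeps a counter $c$, initially $0$. While $c<2B$, it computes
$$\langle\theta_c,\,x-x'\rangle \bmod p$$
for the current block. The block *passes* if the result is $0$. At the end of the block, $c$ increases by $2$ if the block passes and by $1$ otherwise. It is capped at $2B$ and then stays there. Since every tested block increases $c$, no hash vector is used twice.

For every input, the output distribution is $\mu_{\varphi(c)}$, where
$$\varphi(c)=\max\{0,\lfloor (c-B)/f\rfloor\}\in\{0,\dots,K\}.$$
A state stores $c$, the position in the block, the partial sum and the last output. This takes at most $|O|(4Btp+1)$ states.

For a test sequence $s=ui$, let $c(s)$ be the counter after the inputs of $u$. Let $\bar c(s)$ be the value it would have if exactly the valid blocks passed. Then $\bar c(s)$ does not depend on $\theta$. Call $s$ *typical* for $\theta$ if
$$\bar c(s)\le c(s)<\bar c(s)+f .$$

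**Lemma 1.** *Every fixed test sequence is typical with probability at least $1-2^{-t}$.*

*Proof.* Valid blocks always pass. Hence $c(s)-\bar c(s)$ lies between $0$ and the number of invalid blocks that pass.

For an invalid block, $x-x'$ has an entry $\pm1$. The block is tested with an unused vector, so it passes with probability $1/p$, conditionally on all earlier tests. At most $2B$ blocks are tested. The probability that $f$ invalid blocks pass is therefore at most
$$\binom{2B}{f}p^{-f}\le\Big(\frac{2\mathrm eK}{p}\Big)^f\le2^{-bf}. \qquad∎$$

**Lemma 2.** *Let $H$ have fewer than $2^{t-1}$ states. There are test sequences $s_0,\dots,s_K$ of length $2Bt+1$, observable in every $M_\theta$, such that $\bar c(s_j)=B+jf$ and $H(s_0)=\dots=H(s_K)$.*

*Proof.* Fix all outputs after $o_0$ to be $o^*$, and add a sink for unobservable traces. This turns $H$ into a deterministic automaton over $\{0,1\}$ with fewer than $2^t$ states.

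From any state, two distinct words $x,x'\in\{0,1\}^t$ lead to the same state. So the valid block $xx$ and the invalid block $x'x$ also lead to the same state. Starting from the initial state, choose $B$ such pairs of blocks in succession. Every selection of one block from each pair reaches the same final state.

Let $s_j$ select the valid block from the first $jf$ pairs and the invalid block from the others, followed by the input $0$. ∎

**The Ideal Teacher.** The following answers do not depend on $\theta$.

- For $\mathbf{odq}(s)$, return $\bot$ if some output after $o_0$ lies outside the common support. Otherwise return $\frac12(\mu_j+\mu_{\min\{j+1,K\}})$, where $j=\varphi(\bar c(s))$.
- For $\mathbf{eq}(H)$, take the sequences of Lemma 2. Their common value in $H$ is not a centre of the chain, so $d(H(s_j),\mu_j)>\varepsilon$ for some $j$. Return this $s_j$.

**Lemma 3.** *An answer of the ideal teacher is legal for $M_\theta$ whenever the queried or returned sequence is typical for $\theta$.*

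*Proof.* The answer $\bot$ is always correct. For any other typical query $s$, we have $\varphi(c(s))\in\{j,\min\{j+1,K\}\}$. Both corresponding distributions are within $\tau$ of their midpoint.

If $s_j$ is typical, then $B+jf\le c(s_j)<B+(j+1)f$. Hence $M_\theta(s_j)=\mu_j$, and $s_j$ is a counterexample. ∎

**Putting Everything Together.**

*Proof of Proposition 1.* Suppose that a learner has cost $N<2^{t-1}$. Run it against the ideal teacher for $N$ queries, stopping early if it submits a hypothesis with more than $N$ states. It never obtains *yes*.

The run involves at most $N$ test sequences, all independent of $\theta$. By Lemma 1, all are typical with probability at least $1-N2^{-t}>1/2$.

For each $\theta$, consider the teacher that gives the ideal answer when it is legal for $M_\theta$, and some legal answer otherwise. By Lemma 3, the learner's success probability against these teachers is below $1/2$ on average over $\theta$. So it is below $2/3$ for some $\theta$, a contradiction. ∎

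*Proof of Theorem 3.* We may assume $t\ge1$. Traversing a spanning tree of the cluster gives a chain without a centre and with $K\le2|P|$. Apply Proposition 1 with $b=1$ and $f=t$. The number of states is at most
$$|O|(48K^2t^2+1)\le 49|O|K^2t^2, \tag{2}$$
which is at most $n$. ∎

### 4.2 Consequences

Let $0<\tau\le\varepsilon\le1/8$. The *coin chain* uses two fixed outputs, and $\mu_j$ gives the first of them probability $1/8+2j\tau$. For $K=\lfloor\varepsilon/\tau\rfloor+1$, its endpoints are more than $2\varepsilon$ apart, so it has no centre.

**Corollary 1.** *Let $0<\tau\le\varepsilon\le1/8$.*

1. *For SULs with at most $D$ distinct distributions, where $D$ is fixed, polynomial learning is possible if $\varepsilon\ge(4D-3)\tau$ and impossible if $\varepsilon<(D-1)\tau$.*
2. *For arbitrary $n$-state SULs, it is possible if $\varepsilon\ge4|I|n\tau$ and impossible if $\varepsilon/\tau=o(\sqrt n/\log n)$.*

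*Proof.* The positive claims follow from Theorem 2, as $D\le|I|n$. For the negative claims, apply Proposition 1 to the coin chain with $b=1$. By (2), we may take $t=\lfloor\sqrt{n/|O|}/(7K)\rfloor$. In the first case $K+1\le D$, and in both cases $t=\omega(\log n)$. ∎

**Corollary 2.** *Let $0<\tau\le\varepsilon\le1/8$. Suppose that $\mathbf{odq}$ is exact, but the SUL is only known to be within $\tau$ of some $n$-state MDP on every test sequence. If $\varepsilon/\tau=o(\sqrt n)$, every learner has cost $2^{\Omega(\tau\sqrt n/\varepsilon)}$.*

*Proof.* Use the coin chain with $K=\lfloor\varepsilon/\tau\rfloor+2$, and choose $b$ and $t$ as in the previous proof. Let $S_\theta(s)$ be the ideal answer to $\mathbf{odq}(s)$ if that answer is within $\tau$ of $M_\theta(s)$, and $M_\theta(s)$ otherwise. Its distributions have a fixed support and depend only on the first $2B$ blocks, so $S_\theta$ is a finite MDP. It is within $\tau$ of $M_\theta$.

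On typical sequences, the ideal answers are exact for $S_\theta$. On $s_0,\dots,s_K$ they span a distance of $(2K-1)\tau>2\varepsilon$. Hence one of them is farther than $\varepsilon$ from the common value of $H$. Let the ideal teacher return the corresponding $s_j$. The proof of Proposition 1 now applies to $S_\theta$. ∎

### 4.3 Other Hypothesis Representations

Lemma 2 uses that hypotheses are deterministic MDPs. For time-bounded learners, pseudorandomness removes this restriction.

**Assumption.** There is a family of functions $F:\{0,1\}^\kappa\to\{0,1\}^\kappa$, each computed by a fan-in-two circuit of depth $O(\log\kappa)$, with the following property. No polynomial-size oracle circuit distinguishes a random member from a uniformly random function with non-negligible advantage.

This follows, for example, from the decisional Diffie–Hellman assumption [14].

**Theorem 4.** *Fix rational $P,\tau,\varepsilon$ such that some cluster of $P$ has no centre. Under the assumption, there is no polynomial-time learner for MDPs with distributions in $P$, even if hypotheses may have any representation that can be evaluated in polynomial time. Here, time is counted in bit operations.*

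*Proof.* Take a chain without a centre, and let $f=\kappa$ and $b=1$. By Barrington's theorem [6], a fan-in-two circuit of depth $k$ has a width-five branching program of length at most $4^k$. So the predicate $y=F(x)$ has such a program of length $m=\mathrm{poly}(\kappa)$.

We change the blocks of $M_\theta$. A block now consists of strings $z_1,\dots,z_m\in\{0,1\}^{2\kappa}$, and it is valid if all of them equal the same pair $(x,F(x))$. The SUL executes instruction $l$ of the program on $z_l$. It also computes
$$\sum_{l<m}\langle\theta_{c,l},\,z_l-z_{l+1}\rangle\bmod p$$
with independent uniform vectors $\theta_{c,l}$. The block passes if the program accepts and the sum is zero.

This SUL has $\mathrm{poly}(\kappa)$ states. Valid blocks pass, and invalid ones pass with conditional probability at most $1/p$. Hence Lemma 1 still holds.

The ideal $\mathbf{odq}$ answers can be computed with oracle access to $F$. To answer $\mathbf{eq}(H)$, perform up to $\kappa(K+1)$ trials of the following form, and abort if all fail.

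1. Choose $j\in\{0,\dots,K\}$ and $x_1,\dots,x_B\in\{0,1\}^\kappa$ uniformly.
2. Set $y_l=F(x_l)$ for $l\le jf$, and choose the other $y_l$ uniformly.
3. Form $s$ from the $B$ blocks that repeat the pairs $(x_l,y_l)$, with outputs $o^*$ and a final input $0$. Return $s$ if $d(H(s),\mu_j)>\varepsilon$.

Run the learner against this teacher up to its polynomial time bound. Suppose first that $F$ is uniformly random. Except with negligible probability, the $x_l$ in each trial are distinct and have not been queried before. Given this and the history, $s$ is independent of $j$. As $H(s)$ is not a centre, the trial succeeds with probability at least $1/(K+1)$. Thus the run aborts with negligible probability.

The run is efficient given an oracle for $F$, so it also aborts with negligible probability for pseudorandom $F$. A uniform $y_l$ equals $F(x_l)$ with probability $2^{-\kappa}$, and the run is independent of $\theta$. By Lemma 1 and the proof of Lemma 3, all answers are legal except with negligible probability. None of them is *yes*. Averaging over $F$, $\theta$ and the teacher's coins finishes the proof as in Proposition 1. ∎

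## 5 Trading Accuracy for Cost

We now allow arbitrary distributions and bound the length of tests. Let $C$ be the least cost of learning MDPs with at most $n$ states from a $(\tau,\varepsilon,h)$-teacher, and let
$$\sigma=\sqrt{\frac{\tau}{\varepsilon}\,h\log n}.$$

**Theorem 5 (Trade-off).** *Let $\tau\ge2^{-n}$, $16\tau\le\varepsilon\le1/8$ and $h\le n^{1/3}$. Then*
$$n^{-O(1)}\,2^{\Omega(\sigma)}\le C\le n^{O(1)}\,2^{O(\sigma)} .$$
*In particular, $C$ is polynomial in $n$ if and only if $\varepsilon/\tau=\Omega(h/\log n)$. The upper bound holds for every finite $h$.*

**Proof Structure.** The lower bound is Proposition 1 with a larger hash range. Theorem 1 is too weak for the upper bound, because its hypotheses store $\ell$ steps in full. We replace these steps by the states of about $\sqrt{\ell/\log n}$ candidate MDPs.

### 5.1 Lower Bound

We may assume that $n$ is large. Use the coin chain with $K=\lfloor\varepsilon/\tau\rfloor+1\le2\varepsilon/\tau$, and let
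$$b=\lfloor\tfrac14\log n\rfloor,\qquad f=\lfloor\sqrt{h/(3Kb)}\rfloor .$$
If $f=0$, then $\sigma=O(\log n)$ and the bound is trivial.

Otherwise $2Bt=2Kf^2b<h$ and $K\le h$. The number of states in Proposition 1 is $O(h^2 2^b)=O(n^{11/12})$, which is at most $n$. Hence $C\ge2^{t-1}$ with
$$t=fb\ge\tfrac12\sqrt{hb/(3K)}=\Omega(\sigma).$$

### 5.2 Upper Bound

**Auxiliary Definitions & Notation.** Let
$$k_0=\Big\lfloor\frac{\varepsilon}{16\tau}\Big\rfloor,\qquad \ell=\lceil h/k_0\rceil,\qquad \beta=\log n+\sqrt{\ell\log n},$$
$$w=(n+1)^2+|I|,\qquad \eta=4^{-\beta-1}/w .$$
Then $\beta=O(\log n+\sigma)$ and $1/\eta=2^{O(\beta)}$.

Group distributions by their support and by the numbers $\lfloor\mu(o)/\tau\rfloor$, and pick one distribution from each group. The initial *candidates* are all MDPs on the states $\{1,\dots,n\}$ with initial output $o_0$ that use only the picked distributions. There are $2^{O(n\log(n/\tau))}$ of them. One of them, $M^*$, is within $\tau$ of $M$ on every sequence.

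After an answer $a(s)$, the learner deletes all candidates whose value at $s$ is farther than $2\tau$ from $a(s)$. It never deletes $M^*$.

Call $s$ *settled* if there is a value $g(s)$ such that all but at most an $\eta$-fraction of the remaining candidates are within $2\tau$ of $g(s)$ at $s$. We fix such a value and say that these candidates *fit* $s$.

**Hypothesis Construction.**

**Lemma 4.** *If every test sequence is settled, there is an MDP $H$ with $2^{O(\beta)}$ states such that*
$$d(H(s),g(s))\le(16k_0-12)\tau$$
*whenever $|s|\le h$ and $g(s)\ne\bot$.*

*Proof.* Any two sequences are fitted by a common candidate, so $g$ inherits the following properties. Whether $g(ui)=\bot$ does not depend on $i$; we call $u$ *live* if $g(ui)\ne\bot$. The trace $o_0$ is live. A trace $uio$ is live exactly if $u$ is live and $o$ is in the support of $g(ui)$.

*Step 1: representatives.* For traces $u,v$, let
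$$\rho(u,v)=\max_{|e|\le h}d(g(ue),g(ve)),$$
where $e$ ranges over continuations. Call $u,v$ *close* if they end in the same output and $\rho(u,v)\le4\tau$. If $u$ and $v$ reach the same state in more than a $2\eta$-fraction of the candidates, they are close. Indeed, for each $e$ one of these candidates fits both $ue$ and $ve$.

Suppose that there are $n+1$ live traces of which no two are close. In every candidate, one of them is unobservable or two of them reach the same state. This gives the contradiction
$$1\le(n+1)\eta+\binom{n+1}{2}2\eta=(n+1)^2\eta<1 .$$
So a maximal set $R\ni o_0$ of live traces, no two of them close, has at most $n$ elements. For every live $u$, fix a close $\mathit{near}(u)\in R$.

Let $W$ contain all inputs and, for each pair $r,r'\in R$, a continuation attaining $\rho(r,r')$. Then $|W|\le w$.

*Step 2: signatures.* A candidate is *good* for $u$ if it fits $ue$ for all $e\in W$. A random candidate fails to be good with probability at most $w\eta$. Among $m$ independent random candidates, at least half fail with probability at most
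$$2^m(w\eta)^{m/2}=2^{-\beta m}.$$

There are at most $2nA^\ell$ pairs $(r,y)$ with $r\in R$, $|y|\le\ell$ and $ry$ live. Take the least $m$ with $2^{\beta m}>2nA^\ell$, so that $m=O(1+\ell/\beta)$. By a union bound, we can fix a list of $m$ candidates in which a strict majority is good for each such $ry$.

The *signature* of $(r,y)$ consists of $r$, the *depth* $|y|$, the last output of $ry$, and the states reached by $ry$ in the $m$ candidates, with $\bot$ where it is unobservable. The number of signatures is at most
$$n(\ell+1)|O|(n+1)^m=2^{O(\beta)}.$$
If $(r,y)$ and $(r,y')$ have the same signature, some listed candidate is good for both traces and treats them identically. Therefore
$$d(g(rye),g(ry'e))\le4\tau\qquad\text{for all }e\in W. \tag{3}$$

*Step 3: the hypothesis.* For each signature, fix one pair that has it. The states of $H$ are the signatures of depth less than $\ell$, labelled by their last output. The signature of $(o_0,\Lambda)$ is initial.

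A state with fixed pair $(r,y)$ uses $g(ryi)$ on input $i$. On output $o$, it moves to the signature of $(r,yio)$ if this has depth less than $\ell$. Otherwise, let $(r,y')$ be the fixed pair of that signature; the successor is then the signature of $(\mathit{near}(ry'),\Lambda)$.

By (3), pairs with equal signatures have equal supports. Moreover, the signature of $(r,yio)$ depends only on $i$, $o$ and the signature of $(r,y)$. Hence $H$ tracks signatures correctly along live extensions of a representative.

*Step 4: accuracy.* Let $ry$ be live with $|y|=\ell$. Reading $y$ takes $H$ from the signature of $(r,\Lambda)$ to that of $(r',\Lambda)$, where $r'=\mathit{near}(ry')$ and $(r,y')$ has the signature of $(r,y)$.

Let $r''=\mathit{near}(ry)$, and let $e\in W$ attain $\rho(r'',r')$. By closeness and (3), consecutive values among
$$g(r''e),\quad g(rye),\quad g(ry'e),\quad g(r'e)$$
are within $4\tau$. Thus $\rho(r'',r')\le12\tau$, and so $\rho(ry,r')\le16\tau$.

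Now split $s$ as in (1), so that $k\le k_0-1$. Each of the $k$ moves to a representative changes the $g$-value of the whole sequence by at most $16\tau$. In particular, this value stays different from $\bot$, so all traces involved are live. By (3), the final prediction adds at most $4\tau$. The total is at most $16(k_0-1)\tau+4\tau$. ∎

**Putting Everything Together.** The learner repeats the following round until it obtains *yes*.

*Case 1: some $s$ is not settled.* The learner queries $s$. Whatever the answer, more than an $\eta$-fraction of the candidates is deleted.

*Case 2: all sequences are settled.* The learner submits the hypothesis of Lemma 4. As $\varepsilon\ge16k_0\tau$, a counterexample $s$ satisfies $d(g(s),M(s))>12\tau$. This also holds if $g(s)=\bot$, because $M(s)\ne\bot$. The learner queries $s$, and the answer is farther than $11\tau$ from $g(s)$. All candidates that fit $s$ are deleted, and they form a fraction of at least $1-\eta\geq\eta$.

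Since $M^*$ survives, there are $O(\eta^{-1}n\log(n/\tau))=2^{O(\beta)}$ rounds of at most two queries each. All hypotheses have $2^{O(\beta)}$ states. This proves Theorem 5. ∎

### 5.3 Discussion

The lower bounds concern worst-case errors of bounded size. They do not cover independent sampling noise on an exactly $n$-state SUL, which further samples can reduce. In the setting of Corollary 2, the answers are already exact, so no refinement of the estimates helps.

The bounds also do not depend on improbable traces. If there is a third input, let it draw from $\mu_{\varphi(c)}$ without affecting the blocks, let the other inputs produce $o^*$ with certainty, and end each $s_j$ with the third input. The proof of Proposition 1 goes through, and the trace of each ideal counterexample now occurs with probability one under its inputs.

## 6 Related Work

The closest work concerns probabilistic deterministic automata. Weiss, Goldberg and Yahav [18] adapt $L^*$ to a non-transitive tolerance and guarantee consistency with the observation table. Carrasco, Mayr and Yovine [8] learn modulo an equivalence relation on distributions, which is the principle behind Case 1 of Theorem 2. They also show that, for tolerances, recognisability does not imply regularity. That result is an obstacle to quotient constructions. Theorem 3 is a quantitative bound against all learners, and it identifies the optimal equivalence relation.

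Other error models have been studied. Angluin et al. [5] consider malicious answers and let the running time grow with the amount of corruption, whereas our teacher may perturb every answer. Khmelnitsky et al. [11] examine $L^*$ under noise experimentally. Michaliszyn and Otop [13] prove hardness results for approximate learning of limit-average automata with expectation queries. Liu and Moitra [12] learn low-rank sequence distributions from conditional queries in total variation distance, which does not demand accuracy on every test sequence. Amplification of model error is known in reinforcement learning [9] and in next-token prediction [17].

Our proofs borrow several ideas. The block argument of Lemma 2 follows Angluin's lower bound for learning from equivalence queries alone [3]. Her targets become learnable once membership queries are added. The new ingredient here is the counter with fresh hash vectors, which makes approximate queries uninformative.

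Theorem 4 uses input repetition as in Pitt and Warmuth [15]. Disabling queries by cryptography goes back to Angluin and Kharitonov [4]. Section 5.2 builds on halving with membership queries [10] and on majorities of sampled candidates [7]. The witness set $W$ is borrowed from minimum-distance estimation [19].

## 7 Conclusion

We studied $L^*$-based learning of MDPs from answers with bounded error. The two simple treatments of non-transitive compatibility are both optimal. The transitive closure attains the exact accuracy threshold for every finite set of distributions. Representatives attain the optimal amplification, of order $h/\log n$, for tests of length $h\le n^{1/3}$.

We have not determined the optimal amplification as a function of $n$ alone. Corollary 1 places it between $\sqrt n/\log n$ and $n$, up to constants. The learner of Sect. 5.2 also uses unrestricted computation, and we do not know whether its cost bound can be met in running time when $\sigma$ grows faster than $\log n$.

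## References

1. Tappler, M., Aichernig, B.K., Bacci, G., Eichlseder, M., Larsen, K.G.: $L^*$-based learning of Markov decision processes (extended version). arXiv:1906.12239 (2019)
2. Angluin, D.: Learning regular sets from queries and counterexamples. Inf. Comput. 75 (1987)
3. Angluin, D.: Negative results for equivalence queries. Mach. Learn. 5 (1990)
4. Angluin, D., Kharitonov, M.: When won't membership queries help? J. Comput. Syst. Sci. 50 (1995)
5. Angluin, D., Kriķis, M., Sloan, R.H., Turán, G.: Malicious omissions and errors in answers to membership queries. Mach. Learn. 28 (1997)
6. Barrington, D.A.: Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. J. Comput. Syst. Sci. 38 (1989)
7. Bshouty, N.H., Cleve, R., Gavaldà, R., Kannan, S., Tamon, C.: Oracles and queries that are sufficient for exact learning. J. Comput. Syst. Sci. 52 (1996)
8. Carrasco, M., Mayr, F., Yovine, S.: Congruence-based learning of probabilistic deterministic finite automata. arXiv:2412.09760 (2024)
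9. Du, S.S., Kakade, S.M., Wang, R., Yang, L.F.: Is a good representation sufficient for sample efficient reinforcement learning? ICLR (2020)
10. Hellerstein, L., Pillaipakkamnatt, K., Raghavan, V., Wilkins, D.: How many queries are needed to learn? J. ACM 43 (1996)
11. Khmelnitsky, I., Haddad, S., Ye, L., et al.: Analyzing robustness of Angluin's $L^*$ algorithm in presence of noise. arXiv:2209.10315 (2022)
12. Liu, A., Moitra, A.: Model stealing for any low-rank language model. STOC (2025)
13. Michaliszyn, J., Otop, J.: Approximate learning of limit-average automata. arXiv:1906.11104 (2019)
14. Naor, M., Reingold, O.: Number-theoretic constructions of efficient pseudo-random functions. J. ACM 51 (2004)
15. Pitt, L., Warmuth, M.K.: Prediction-preserving reducibility. J. Comput. Syst. Sci. 41 (1990)
16. Rivest, R.L., Schapire, R.E.: Inference of finite automata using homing sequences. Inf. Comput. 103 (1993)
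17. Rohatgi, D., Block, A., Huang, A., Krishnamurthy, A., Foster, D.J.: Computational-statistical tradeoffs at the next-token prediction barrier. COLT (2025)
18. Weiss, G., Goldberg, Y., Yahav, E.: Learning deterministic weighted automata with queries and counterexamples. NeurIPS (2019)
19. Yatracos, Y.G.: Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Ann. Statist. 13 (1985)
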